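# The smallest generalized derivatives for bilevel set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Convexificators were brought into bilevel programming in the hope of optimality conditions sharper than those based on the subdifferentials of Clarke and Mordukhovich. We determine how far this is possible in the value function approach. Let a closed set, such as the epigraph of a continuous function or of a set-valued mapping, occur in the lower level constraints. We prove that a closed set of multipliers can replace its normal cone in the Karush-Kuhn-Tucker conditions of all regular, partially calm problems with bounded lower level solutions if and only if it contains the limiting normal cone. No semicontinuity and no calculus rule is assumed. Hence a convexificator that can be used for a function and its negative must contain the symmetric subdifferential. If the lower level solutions are Hölder stable, sharper conditions do exist. We prove them for a new scale of normal cones, and show that for semialgebraic sets and rational exponents these cones are again the smallest possible.

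**Keywords** Bilevel optimization · Convexificator · Limiting normal cone · Optimal value function · Hölder stability · Set-valued mappings

**Mathematics Subject Classification** Primary 49J52 · 90C46; Secondary 49J53 · 90C31

## 1 Introduction

We study the optimistic bilevel problem

$$(P):\qquad \text{Minimize } f(x,y)\quad\text{subject to}\quad F(x,y)\in D,\quad y\in S(x),$$

in which $S(x)$ is the solution set, and $V(x)$ the optimal value, of the lower level problem

$$\underset{y}{\text{Minimize}}\ g(x,y)\quad\text{subject to}\quad G(x,y)\in C .$$

The mappings $f,g,F,G$ are continuously differentiable on $\mathbb R^{n_1}\times\mathbb R^{n_2}$. All nonsmoothness is carried by $C$ and $D$, which are arbitrary closed subsets of Euclidean spaces. A continuous objective function can be moved into the constraints by means of its epigraph. A set-valued constraint $H(x,y)\cap(-\mathbb R^q_+)\neq\emptyset$, as considered by Dempe and Gadhi [6], says that $(x,y,0)$ belongs to

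$$\operatorname{epi}H=\{(z,c): c\in H(z)+\mathbb R^q_+\}.$$

This set is closed if, for instance, $H$ is continuous and has compact values.

Ye and Zhu [25] obtained Karush-Kuhn-Tucker (KKT) conditions for bilevel problems by penalizing the constraint $g-V\le0$ and estimating the derivative of $V$ through lower level multipliers, in the manner of Gauvin and Dubeau [8]. The standard nonsmooth versions of these conditions use limiting normals and subgradients [5,19]. Directional refinements are given in [2,16]. Many authors have sought sharper conditions by using smaller derivatives, such as convexificators [1,6,7], the Michel-Penot subdifferential [24] and tangential subdifferentials [15].

In [6], Dempe and Gadhi aim at conditions expressed entirely by convexificators of the data. They assume that these convexificators are upper semicontinuous. For a locally Lipschitz function, this already forces the closed convex hull of the convexificator to contain Clarke's subdifferential, because that hull contains the gradient at each point of differentiability. Their work therefore leaves a basic question. Is such an assumption only a need of the proof? More precisely, how small can the derivative of a lower level constraint be, if the KKT conditions are to remain true?

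For smooth objectives minimized over a fixed set, the corresponding answer is the Fréchet normal cone, by the theorem of Gould and Tolle [9]. The limiting constructions also have minimality properties, due to Ioffe [10] and to Mordukhovich and Shao [20]; see also [23]. Those theorems assume calculus rules, and they either require the competing derivative to be closed under limits from nearby points or pass to such a closure. They do not exclude a convexificator given at a single point.

We answer the question for problems satisfying the boundedness, regularity and partial calmness hypotheses $(H_1)$–$(H_4)$ of Section 3.

* A closed set can replace the normal cone to a lower level constraint set in the KKT conditions of all such problems exactly when it contains the limiting normal cone (Theorem 2). If one limiting normal is omitted, the conditions fail for every value of the penalty parameter in a problem whose other data are of class $C^\infty$.
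* If the lower level solutions move by $o(\|x-\bar x\|^\alpha)$, where $0<\alpha<1$, the conditions hold with a cone $N^\alpha$ that can be strictly smaller (Theorem 1). For every closed set, $N^\alpha$ is the least closed cone giving the two-sided estimate of the Dini derivatives of $V$. For semialgebraic sets and rational $\alpha$, it is also the least one giving the KKT conditions (Theorem 2).

The minimality statements concern multiplier sets that depend only on the constraint set and the point. They do not concern conditions that retain an unestimated derivative of $V$, or directional cones selected by the other data of the problem.

Several ideas are borrowed. The cone $N^\alpha$ is modeled on Treiman's construction [22], where the radius on which a normal inequality holds is proportional to the distance from the reference point. Our stability notion is a Hölder form of inner calmness\* [3]. Smooth curves through rapidly convergent sequences are a standard tool [14], and the role of a second lower level solution goes back to Mirrlees [17].

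Section 2 introduces the cones $N^\alpha$. The optimality conditions and their converse are proved in Section 3. Section 4 treats convexificators, support functions and Lipschitz functions on Banach spaces.

## 2 Preliminaries

For $h:\mathbb R^m\to\mathbb R$, let $h^-(z;d)$ and $h^+(z;d)$ be the lower and upper limits of $[h(z+td)-h(z)]/t$ as $t\downarrow0$.

**Definition 1** [12] A closed set $\Delta\subset\mathbb R^m$ is a *convexificator* of $h$ at $z$ if, for all $d$,
$$h^-(z;d)\le\sup_{k\in\Delta}\langle k,d\rangle,\qquad h^+(z;d)\ge\inf_{k\in\Delta}\langle k,d\rangle .$$

We write $\widehat N_C$ and $N_C$ for the Fréchet and limiting normal cones to $C$. The limiting and Clarke subdifferentials are $\partial h$ and $\partial^ch$, and the symmetric subdifferential is $\partial^0h=\partial h\cup[-\partial(-h)]$. Sets converge in the sense of Painlevé and Kuratowski. Every sequence of closed sets containing the origin has a convergent subsequence [21, Theorem 4.18].

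**Proposition 1** [21, Theorem 6.14 and Example 9.44] *Let $\Phi$ be $C^1$, let $E$ be closed, and let $\Phi(\bar z)\in E$. Suppose that no nonzero $\nu\in N_E(\Phi(\bar z))$ satisfies $\nabla\Phi(\bar z)^{T}\nu=0$. Then*
$$N_{\Phi^{-1}(E)}(\bar z)\subset\nabla\Phi(\bar z)^{T}N_E(\Phi(\bar z)).$$
*Moreover, there is $c>0$ such that $d(z,\Phi^{-1}(E+e))\le c\,d(\Phi(z)-e,E)$ for all $(z,e)$ near $(\bar z,0)$.*

**Definition 2** Let $C$ be closed, $\bar w\in C$ and $0\le\alpha<1$. A vector $p$ belongs to $N_C^\alpha(\bar w)$ if for every $\varepsilon>0$ there are $z\in C$ and $r$ such that
$$0<r\le\varepsilon,\qquad \|z-\bar w\|\le\varepsilon r^\alpha,\qquad \langle p,v\rangle\le\varepsilon\|v\|\ \text{ whenever } z+v\in C,\ \|v\|\le r. \tag{1}$$

The choice of norm is immaterial. The exponent $\alpha$ limits how far from $\bar w$ one may look for a normal that is visible at the scale $r$.

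**Proposition 2** *Let $0\le\alpha\le\gamma<1$.*

*(i) The set $N^\alpha_C(\bar w)$ is a closed cone, and $\widehat N_C\subset N_C^\gamma\subset N_C^\alpha\subset N_C^0=N_C$. Also $N^\alpha_{C\times D}\subset N^\alpha_C\times N^\alpha_D$.*

*(ii) Suppose that $r_k\downarrow0$, $c_k\in C$, $\|c_k-\bar w\|=o(r_k^\alpha)$ and $(C-c_k)/r_k\to C_\infty$. Then $N_{C_\infty}(0)\subset N_C^\alpha(\bar w)$.*

*Proof* The equality $N^0_C=N_C$ is the description of limiting normals by $\varepsilon$-normals [18, Theorem 1.6]. The rest of (i) follows directly from (1).

Limiting normals are limits of proximal normals, and $N_C^\alpha(\bar w)$ is closed. For (ii), it therefore suffices to consider a proximal normal $p$ to $C_\infty$ at any point $w\in C_\infty$. Choose $\tau>0$ so that $w$ is the only point of $C_\infty$ nearest to $w+\tau p$ in the Euclidean norm. Let $w_k$ be a point of $C_k=(C-c_k)/r_k$ nearest to $w+\tau p$. Then $w_k\to w$, the vectors $p_k=p+(w-w_k)/\tau$ tend to $p$, and
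$$\langle p_k,v\rangle\le\|v\|^2/(2\tau)\qquad\text{whenever } w_k+v\in C_k .$$
Given $\varepsilon>0$, put $z=c_k+r_kw_k$ and $r=\tau\varepsilon r_k$. Since $\alpha<1$, we have $\|z-\bar w\|=o(r_k^\alpha)$. Hence (1) holds for large $k$. □

## 3 Optimality conditions

Let $(\bar x,\bar y)$ be feasible for $(P)$. We use the following hypotheses.

* $(H_1)$ The sets $S(x)$ are nonempty and uniformly bounded for $x$ near $\bar x$.
* $(H_2)$ If $y\in S(\bar x)$, $\nu\in N_C(G(\bar x,y))$ and $\nabla_yG(\bar x,y)^T\nu=0$, then $\nu=0$.
* $(H_3)$ If $\mu\in N_D(F(\bar x,\bar y))$, $\nu\in N_C(G(\bar x,\bar y))$ and $\nabla F(\bar x,\bar y)^T\mu+\nabla G(\bar x,\bar y)^T\nu=0$, then $(\mu,\nu)=0$.
* $(H_4)$ For some $\kappa\ge0$, the point $(\bar x,\bar y)$ locally minimizes $f+\kappa(g-V)$ subject to $F\in D$ and $G\in C$.

The last hypothesis is partial calmness [25] in its exact penalty form. It implies that $(\bar x,\bar y)$ is a local solution of $(P)$.

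**Definition 3** The problem is *$\alpha$-stable* at $\bar x$ if every sequence $x_k\to\bar x$, $x_k\ne\bar x$, has a subsequence for which there are $y_k\in S(x_k)$ and $y\in S(\bar x)$ with
$$\|y_k-y\|=o(\|x_k-\bar x\|^\alpha).$$

As the proof of Theorem 1 shows, $0$-stability follows from $(H_1)$ and $(H_2)$.

Suppose that a set $\mathcal N(y)$ of permitted multipliers is given for each $y\in S(\bar x)$, and put
$$U=\{u:\ (u,0)\in\nabla g(\bar x,y)+\nabla G(\bar x,y)^T\mathcal N(y)\ \text{ for some } y\in S(\bar x)\}.$$
The *value function estimate* for $\mathcal N$ is
$$\inf_{u\in U}\langle u,d\rangle\le V^-(\bar x;d)\le V^+(\bar x;d)\le\sup_{u\in U}\langle u,d\rangle\qquad\text{for all } d. \tag{2}$$
The *KKT conditions* for $\mathcal N$ ask for $\kappa\ge0$, $u\in\operatorname{cl}\operatorname{co}U$, $\mu\in N_D(F(\bar x,\bar y))$ and $\nu\in\mathcal N(\bar y)$ such that, at $(\bar x,\bar y)$,
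$$\kappa\,(u,0)=\nabla f+\kappa\nabla g+\nabla F^T\mu+\nabla G^T\nu . \tag{3}$$

**Theorem 1** *Let $0\le\alpha<1$, and let $(P)$ be $\alpha$-stable and satisfy $(H_1)$ and $(H_2)$. Then (2) holds for*
$$\mathcal N(y)=N_C^\alpha(G(\bar x,y)).$$
*If $(H_3)$ and $(H_4)$ also hold, then the KKT conditions for this $\mathcal N$ are satisfied with the number $\kappa$ from $(H_4)$.*

The case $\alpha=0$ is essentially the known result of [5].

*Proof* We may assume that $\bar x=0$ and $V(0)=0$. The argument has three steps.

*First Step: $V$ is Lipschitz near $0$.* Let $Y(x)=\{y:G(x,y)\in C\}$. Apply Proposition 1 to the mapping $(x,y)\mapsto(x,G(x,y))$, the set $\{0\}\times C$ and the vectors $e=(x,0)$. Since $S(0)$ is compact, we obtain
$$d(y,Y(x))\le c\,d(G(x,y),C)\qquad\text{for } (x,y) \text{ near } \{0\}\times S(0). \tag{4}$$
In particular, $V$ is upper semicontinuous at $0$. If $x_k\to0$ and $y_k\in S(x_k)$, every cluster point of $(y_k)$ therefore lies in $S(0)$. Together with $(H_1)$, this gives $0$-stability. It also allows us to use (4) at $(x',y)$ whenever $x,x'$ are small and $y\in S(x)$. It follows that $V(x')\le V(x)+c'\|x'-x\|$.

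The set $U$ is bounded. Otherwise, normalizing the multipliers and passing to a limit would contradict $(H_2)$.

*Second Step: proof of (2).* Take any $r_k\downarrow0$. Along a subsequence, the functions $\xi\mapsto V(r_k\xi)/r_k$ converge locally uniformly to a Lipschitz function $W$ with $W(0)=0$. Let $W$ be differentiable at $\xi_0\ne0$, with gradient $u$. We claim that $u\in U$.

Put $x_k=r_k\xi_0$. After passing to a further subsequence, choose $y_k$ and $y$ as in Definition 3. The points $c_k=G(x_k,y_k)\in C$ satisfy $\|c_k-G(0,y)\|=o(r_k^\alpha)$, and we may assume that $(C-c_k)/r_k\to C_\infty$. Let
$$Z=\{(\xi,\omega):\nabla G(0,y)(\xi,\omega)\in C_\infty\}.$$
For $(\xi,\omega)\in Z$, the distance from $G(x_k+r_k\xi,y_k+r_k\omega)$ to $C$ is $o(r_k)$. By (4), the set $Y(x_k+r_k\xi)$ contains a point $y_k+r_k\omega+o(r_k)$. Since $V(x_k)=g(x_k,y_k)$, we get
$$W(\xi_0+\xi)-W(\xi_0)\le\langle\nabla g(0,y),(\xi,\omega)\rangle\qquad\text{for all }(\xi,\omega)\in Z.$$
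Thus $(u,0)-\nabla g(0,y)\in\widehat N_Z(0)$. By Proposition 2,
$$N_{C_\infty}(0)\subset N^\alpha_C(G(0,y))\subset N_C(G(0,y)).$$
So $(H_2)$ allows us to apply Proposition 1 to $Z$, and the claim follows.

The gradient of $W$ now lies almost everywhere in the compact convex set $Q=\operatorname{cl}\operatorname{co}U$. Consequently
$$\min_{u\in Q}\langle u,d\rangle\le W(d)\le\max_{u\in Q}\langle u,d\rangle . \tag{5}$$
Choosing $(r_k)$ to realize either Dini derivative in the direction $d$ gives (2).

*Third Step: proof of (3).* Put $\bar z=(0,\bar y)$, $\Phi=(F,G)$ and $E=D\times C$. Take $(r_k)$ and $W$ as above, with $(E-\Phi(\bar z))/r_k\to E_\infty$, and let
$$Z'=\{z:\nabla\Phi(\bar z)z\in E_\infty\}.$$
For $z=(\xi,\omega)\in Z'$, hypothesis $(H_3)$ and Proposition 1 provide points $\bar z+r_kz+o(r_k)$ in $\Phi^{-1}(E)$. By $(H_4)$ and (5),
$$0\le\langle\nabla f(\bar z)+\kappa\nabla g(\bar z),z\rangle-\kappa W(\xi)\le\max_{u\in Q}\langle\nabla f(\bar z)+\kappa\nabla g(\bar z)-\kappa(u,0),z\rangle .$$
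The origin thus minimizes the finite convex function on the right over $Z'$. By [21, Theorem 8.15], there is $u\in Q$ with
$$\kappa(u,0)-\nabla f(\bar z)-\kappa\nabla g(\bar z)\in N_{Z'}(0).$$
Propositions 1 and 2 now give (3). □

**Remark 1** Assume $(H_1)$ and $(H_2)$. Suppose that $S(\bar x)$ is finite and that, for some $c>0$ and $\theta\ge1$,
$$g(\bar x,y)\ge V(\bar x)+c\,d(y,S(\bar x))^\theta$$
for feasible $y$ near $S(\bar x)$. By (4) and the Lipschitz continuity of $V$, the problem is then $\alpha$-stable for every $\alpha<1/\theta$.

**Remark 2** In the third step, the sets are rescaled around $\Phi(\bar z)$ itself. Hence $\mu$ and $\nu$ lie in the cones $N^\gamma$ for every $\gamma<1$. In particular, one-level problems never need more than these normals. The larger cones enter only through $V$.

We turn to the converse.

**Definition 4** Let $C_0\subset\mathbb R^m$ be closed, $\bar w\in C_0$ and $K\subset\mathbb R^m$. A problem $(P)$ *contains* $C_0$ if $C=C_0\times C_1$ and, correspondingly, $G=(G_0,G_1)$. For such a problem, put
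$$\mathcal N_K(y)=\begin{cases}K\times N_{C_1}(G_1(\bar x,y))&\text{if } G_0(\bar x,y)=\bar w,\\ N_C(G(\bar x,y))&\text{otherwise,}\end{cases}$$
and write $U_K$ for the resulting set $U$.

**Theorem 2** *Let $C_0$ and $K$ be closed, $\bar w\in C_0$ and $0\le\alpha<1$. Consider the following statements, in which "problem" means an $\alpha$-stable problem that contains $C_0$ and satisfies $(H_1)$ and $(H_2)$.*

*(a) $K\supset N^\alpha_{C_0}(\bar w)$.*

*(b) Estimate (2) holds for $\mathcal N_K$ in every problem.*

*(c) The set $\operatorname{cl}U_K$ is a convexificator of $V$ at $\bar x$ in every problem.*

*(d) In every problem satisfying $(H_3)$ and $(H_4)$, the KKT conditions for $\mathcal N_K$ hold with some $\kappa\ge0$.*

*Then (a) and (b) are equivalent, and they imply (c) and (d). All four statements are equivalent in each of the following cases:*

*(I) $\alpha=0$, so that (a) reads $K\supset N_{C_0}(\bar w)$;*

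*(II) $\alpha$ is rational and $C_0$ is semialgebraic.*

*The equivalences remain true if one admits only problems with scalar $x$, a convex polyhedral set $C_1$ and no upper level constraint. In case (I), one may also require $f,g,G$ to be of class $C^\infty$. In case (II), one may require them to be semialgebraic.*

To detect a missing normal $p$, we let the follower maximize $\langle p,\cdot\rangle$ over the part of $C_0$ that lies in a small box. The leader shrinks the box. According to the multipliers, this costs the follower at a rate at least equal to the distance from $p$ to $K$. But the follower can move the box to a place where $p$ is almost normal to $C_0$, and there it costs almost nothing. The two lemmas below show that this move can be hidden from the derivatives of the data.

From now on in the proof, $\bar w=0$, and (1) is understood in the maximum norm.

**Lemma 1** *Let $p\in N^\alpha_{C_0}(0)$. There are $C^1$ functions $\zeta:\mathbb R\to\mathbb R^m$ and $\rho,\beta,\eta:\mathbb R\to\mathbb R_+$, vanishing at $0$ together with their first derivatives, with the following properties.*

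*(i) The function $\eta$ is even and strictly increasing on $\mathbb R_+$. Moreover, $\eta\le\beta$, and $|t|=o(\eta(t)^\alpha)$ as $t\to0$.*

*(ii) If $\zeta(t)+v\in C_0$ and $\|v\|_\infty\le2\rho(t)$, then $\langle p,v\rangle\le\beta(t)-\eta(t)$.*

*(iii) The function $b(x)=\inf\{\beta(t):\rho(t)=x,\ \zeta(t)\in C_0\}$ satisfies $\liminf_{x\downarrow0}b(x)/x=0$.*

*In cases (I) and (II), the functions can be chosen so that $b(x)=o(x)$ as $x\downarrow0$, and so that they are of class $C^\infty$ in case (I) and semialgebraic in case (II).*

*Proof* Choose triples $(\varepsilon_k,r_k,z_k)$, $k\ge1$, satisfying (1), with $\varepsilon_k\le e^{-k^2}$ and $\varepsilon_{k+1}<r_k$. Put $t_k=4^{-k}r_k^\alpha$. The intervals $(t_k/2,2t_k)$ are disjoint.

Take $C^\infty$ functions $\chi_0,\chi_1:\mathbb R\to[0,1]$ supported in $(1/2,2)$, with $\chi_1(1)=1$ and with $\chi_0=1$ on the support of $\chi_1$. Define
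$$\zeta(t)=\sum_kz_k\chi_0(t/t_k),\qquad \rho(t)=\frac12\sum_kr_k\chi_1(t/t_k),$$
$$\beta(t)=\eta(t)+\sum_k\varepsilon_kr_k\chi_1(t/t_k),$$
where $\eta$ is specified below. We have
$$\|z_k\|_\infty/t_k\le4^k\varepsilon_k\to0,\qquad r_k/t_k\le4^k\varepsilon_k^{1-\alpha}\to0 .$$
Hence the three sums are $C^1$ and have derivative zero at $0$.

If $\rho(t)=0$, assertion (ii) is trivial. If $\rho(t)>0$, then for some $k$,
$$\zeta(t)=z_k,\qquad 2\rho(t)\le r_k,\qquad \beta(t)-\eta(t)=2\varepsilon_k\rho(t),$$
and (ii) follows from (1).

*The case $\alpha=0$.* On the $k$th interval, the derivatives of order $j$ of the three sums are $O(4^{jk}e^{-k^2})$. The sums are therefore of class $C^\infty$. Let $\psi(\tau)=e^{-1/\tau}$ for $\tau>0$ and $\psi(\tau)=0$ otherwise, and set
$$\eta(t)=\sum_j2^{-j}r_{j+1}\,\psi(|t|-2t_{j+1}).$$
This function is of class $C^\infty$ and satisfies (i). Also $\eta(t)\le2^{1-k}r_{k+1}$ for $|t|\le2t_k$. If $r_{k+1}/2<x\le r_k/2$, some $t$ in the $k$th interval satisfies $\rho(t)=x$. Hence
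$$b(x)\le(2\varepsilon_k+2^{2-k})\,x,$$
which proves that $b(x)=o(x)$.

*The case $\alpha>0$.* Set
$$\eta(t)=\sum_jt_j^{1/\alpha}\tanh\big(|t/t_j|^{1/\alpha}\big).$$
The derivative of the $j$th term is bounded by a constant times $t_j^{1/\alpha-1}$. Thus $\eta$ is $C^1$ and $\eta'(0)=0$. Each term divided by $|t|^{1/\alpha}$ tends to $1$ as $t\to0$. Therefore $\eta(t)/|t|^{1/\alpha}\to\infty$, which gives (i). Finally,
$$\eta(t_k)\le(k+1)t_k^{1/\alpha}\le(k+1)4^{-k}r_k,$$
so that $b(r_k/2)\le\beta(t_k)=o(r_k)$.

*Case (II).* Here we use different functions. The triples $(\varepsilon,r,z)$ with $z\in C_0$ that satisfy (1) form a semialgebraic set with the origin in its closure. By curve selection and piecewise monotonicity [4], this set contains a semialgebraic $C^1$ curve $(\varepsilon(r),r,z(r))$, $0<r<r_0$, tending to the origin as $r\downarrow0$. For some $c>0$ we have $\varepsilon(r)=O(r^c)$, and hence $z(r)=O(r^{\alpha+c})$.

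Choose rational numbers $\alpha<\gamma_1<\gamma_2<\min\{1,\alpha+c\}$. Put $r(t)=r_0|t|^{1/\gamma_2}/(1+|t|^{1/\gamma_2})$ and
$$\zeta(t)=z(r(t)),\qquad\rho(t)=r(t)/2,\qquad\eta(t)=|t|^{1/\gamma_1},\qquad\beta(t)=\eta(t)+\varepsilon(r(t))\,r(t),$$
with value zero at $t=0$. These functions are semialgebraic, $C^1$ away from $0$, and $o(|t|)$. Their derivatives have one-sided limits at $0$, which must then be zero. So they are $C^1$. Properties (i) and (ii) are immediate. Since $\zeta(t)\in C_0$ and $\beta(t)=o(\rho(t))$, we have $b(x)=o(x)$. □

With these functions and $L=2\|p\|_1+1$, consider the following lower level problem. The parameter $x$ is scalar, and the variable is $y=(v,s,t)\in\mathbb R^m\times\mathbb R\times\mathbb R$.
$$\begin{cases}\text{Minimize } g_1(x,y)=L\,(s+x-\rho(t))-\langle p,v\rangle+\beta(t)\\ \text{subject to } \zeta(t)+v\in C_0,\quad -s\le v_i\le s\ \ (i=1,\dots,m),\quad\rho(t)\le s+x .\end{cases}\tag{6}$$
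Let $V_1$ and $S_1$ be its value function and solution mapping.

**Lemma 2** *At $\bar x=0$, problem (6) satisfies $(H_1)$ and $(H_2)$, and the following assertions hold.*

*(i) $S_1(0)=\{0\}$, $V_1(0)=0$ and $\sup\{\|y\|:y\in S_1(x)\}=o(|x|^\alpha)$.*

*(ii) $V_1(x)\le b(x)$ for $x>0$.*

*(iii) Every $u\in U_K$ satisfies $u\ge\inf_{n\in K}\|n-p\|_1$.*

*Proof* Let $y$ be feasible, and write $\sigma=s+x-\rho(t)\ge0$. If $s\le2\rho(t)$, Lemma 1(ii) gives $\langle p,v\rangle\le\beta(t)-\eta(t)$. If $s>2\rho(t)$, then
$$\langle p,v\rangle\le\|p\|_1s\le2\|p\|_1(s-\rho(t))\le2\|p\|_1(\sigma+|x|).$$
In both cases,
$$g_1(x,y)\ge\sigma+\eta(t)-2\|p\|_1|x| .$$
The point $(0,\max\{-x,0\},0)$ is feasible and has value at most $L|x|$. Every feasible point with value at most $L|x|$ satisfies
$$\sigma+\eta(t)\le2L|x|,\qquad\|v\|_\infty\le s=\sigma+\rho(t)-x .$$
For small $|x|$, these points form a nonempty compact set. For $x=0$, this set is $\{0\}$. By Lemma 1(i), its elements are uniformly $o(|x|^\alpha)$. This proves $(H_1)$ and (i).

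If $\rho(t)=x$ and $\zeta(t)\in C_0$, the point $(0,0,t)$ is feasible and has value $\beta(t)$. This proves (ii).

Let $n$ be a multiplier for the set constraint. Let $\lambda_i^\pm\ge0$ be the multipliers for $\pm v_i\le s$, and $\lambda_0\ge0$ the multiplier for the last constraint. Give the objective the weight $\vartheta\in\{0,1\}$. Stationarity in $v$ and $s$ at the origin reads
$$n-\vartheta p+\lambda^+-\lambda^-=0,\qquad \vartheta L=\lambda_0+\sum_i(\lambda_i^++\lambda_i^-).$$
For $\vartheta=0$, all multipliers vanish, which proves $(H_2)$. For $\vartheta=1$, the derivative of the Lagrangian with respect to $x$ is
$$u=L-\lambda_0=\sum_i(\lambda_i^++\lambda_i^-)\ge\|n-p\|_1 .$$
This proves (iii). □

*Proof of Theorem 2*

*First Step: sufficiency.* If (a) holds, Proposition 2(i) gives $\mathcal N_K(y)\supset N_C^\alpha(G(\bar x,y))$ for all $y\in S(\bar x)$. Statements (b), (c) and (d) then follow from Theorem 1.

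*Second Step: failure of the value function estimates.* Suppose that $p\in N^\alpha_{C_0}(0)\setminus K$. Since $K$ is closed, there is $\delta>0$ such that $\|n-p\|_1\ge\delta$ for all $n\in K$. By Lemma 2, problem (6) is $\alpha$-stable and has $U_K\subset[\delta,\infty)$. On the other hand, $V_1^-(0;1)\le0$ by Lemmas 1(iii) and 2(ii). So (b) fails. In cases (I) and (II), we even have $V_1^+(0;1)\le0$, so (c) fails too.

*Third Step: failure of the KKT conditions.* Assume (I) or (II), and keep $p$ and $\delta$. Add to (6) a scalar variable $a$ and the constraint $a(1-a)=0$. Take the objectives
$$g=a\,g_1+(1-a)\big(\delta x+\|v\|_2^2+(s-1)^2+t^2\big),\qquad f=-x,$$
and impose no upper level constraint. In the variables $(v,s,t,a)$, put
$$\bar y=(0,1,0,0),\qquad\hat y=(0,0,0,1).$$
For small $|x|$,
$$V(x)=\min\{V_1(x),\delta x\},\qquad\emptyset\ne S(x)\subset\{\bar y\}\cup(S_1(x)\times\{1\}),$$
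and $S(0)=\{\bar y,\hat y\}$. The problem is therefore $\alpha$-stable and satisfies $(H_1)$.

The multiplier of the new constraint occurs only in the derivative with respect to $a$, with coefficient $\pm1$. No other constraint involves $a$. Thus $(H_2)$ holds at $\hat y$ by Lemma 2. It also holds at $\bar y$, where all inequalities are inactive and differentiation in $v$ gives $n=0$. As there is no upper level constraint, $(H_3)$ follows.

Near $(0,\bar y)$, every point satisfying the lower level constraints has $a=0$, and hence $g\ge\delta x$. For small $x>0$, we have $V(x)\le\delta x/2$, so that
$$f+\frac2\delta\,(g-V)\ge0 .$$
For $x\le0$, this inequality holds because $f\ge0$ and $g\ge V$. Equality holds at $(0,\bar y)$. Thus $(H_4)$ is satisfied.

By Lemma 2(iii), the solution $\hat y$ contributes to $U_K$ only numbers $u\ge\delta$. At $\bar y$, the only constraint involving $x$ is inactive, so $\bar y$ contributes at most the number $\delta$. Hence $\operatorname{cl}\operatorname{co}U_K\subset[\delta,\infty)$. The $x$-component of (3) at $(0,\bar y)$ is
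$$\kappa u=-1+\kappa\delta .$$
This equation has no solution with $\kappa\ge0$ and $u\ge\delta$. So (d) fails.

The problems constructed have the additional properties listed in the theorem. □

**Remark 3** If $\kappa$ in (3) is required to be the number from $(H_4)$, the second lower level solution is unnecessary. In cases (I) and (II), use (6) with the upper level objective $\delta x/2-g_1$ and the constraint $x\ge0$. Then $(H_3)$ and $(H_4)$ hold with $\kappa=1$. Equation (3) forces $\nu=0$ and $u\le\delta/2$, which is impossible.

The first example shows that a familiar convexificator already fails for piecewise linear data. The second shows that Theorem 1 is strictly sharper than the conditions with limiting normals.

**Example 1** The set $\operatorname{co}\{(1,-1),(-1,1)\}$ is a convexificator of $|z_1|-|z_2|$ at the origin; compare [6, Example 2]. For the lower level objective
$$h(x,y)=|x+y|-|x-y|+|y|,$$
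the formal chain and sum rules lead to $\Delta=\{0\}\times[-3,3]$. This is a convexificator of $h$ at the origin, since $|h|\le3|y|$. Direct calculation gives
$$S(x)=\{-x\},\qquad V(x)=-|x|,\qquad h(x,y)-V(x)\ge|x+y| .$$
For $f=x+y$, the origin is therefore a partially calm solution. However, $\{u:(u,0)\in\Delta\}=\{0\}$ is not a convexificator of $V$, and $(0,0)\notin(1,1)+\kappa\Delta$ for every $\kappa$.

**Example 2** Let $\theta>1$, let $h(z_1,z_2)$ be the projection of $z_2$ onto $[-|z_1|^\theta,|z_1|^\theta]$, and let $C=\operatorname{epi}h$.

Near $(\tau,0)$, the function $h$ equals $z_2$ on a ball whose radius is of order $\tau^\theta$. Hence $(0,1,-1)\in N^\alpha_C(0)$ for $\alpha<1/\theta$. For $\alpha\ge1/\theta$, we have $h=o(r)$ on the balls occurring in (1) as $\varepsilon\to0$. Every $p\in N_C^\alpha(0)$ then satisfies $\langle p,v\rangle\le0$ whenever $v_3>0$, and so
$$N^\alpha_C(0)=\mathbb R_+(0,0,-1).$$
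The cones can thus decrease strictly at any prescribed exponent in $(0,1)$.

Now take $\theta=4$ and
$$f=x,\qquad g=y_1^2+y_2^4-4xy_2+y_3,\qquad G=(y_1,x,y_3).$$
For $|x|<1$, we have $S(x)=\{(0,x^{1/3},0)\}$. The problem is $\tfrac14$-stable and satisfies $(H_1)$–$(H_3)$ at the origin, which is not a local solution. With limiting normals, (3) nevertheless holds for $\kappa=u=1$ and $\nu=(0,0,-1)$. With $N_C^{1/4}(0)$, the $x$-component of (3) reads $0=1$ for every $\kappa$.

## 4 Special cases

In this section $\alpha=0$. A set $K$ is called *admissible* for $C_0$ at $\bar w$ if statement (d) of Theorem 2 holds.

First let $h:\mathbb R^m\to\mathbb R$ be continuous. A constraint $h(\Phi(x,y))\le\varphi(x,y)$ says that $(\Phi,\varphi)\in\operatorname{epi}h$. For a closed set $\Delta\subset\mathbb R^m$, put
$$K(\Delta)=\{\lambda(k,-1):\lambda>0,\ k\in\Delta\}\cup(\mathbb R^m\times\{0\}).$$
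We call $\Delta$ admissible for $h$ at $\bar z$ if $K(\Delta)$ is admissible for $\operatorname{epi}h$ at $(\bar z,h(\bar z))$.

**Corollary 1** *Let $h$ be continuous and $\Delta$ closed.*

*(i) The set $\Delta$ is admissible for $h$ at $\bar z$ if and only if $\Delta\supset\partial h(\bar z)$.*

*(ii) The sets $\Delta$ and $-\Delta$ are admissible for $h$ and $-h$, respectively, if and only if $\Delta\supset\partial^0h(\bar z)$.*

*(iii) Let $h$ be Lipschitz near $\bar z$. A convex set $\Delta$ is admissible if and only if $\Delta\supset\partial^ch(\bar z)$. An admissible singleton exists if and only if $h$ is strictly differentiable at $\bar z$.*

*Proof* The set $K(\Delta)$ is closed. By [21, Theorem 8.9], it contains the limiting normal cone to the epigraph exactly when $\Delta\supset\partial h(\bar z)$. So (i) follows from Theorem 2, and (ii) follows from (i). For Lipschitz $h$, we have $\partial^ch=\operatorname{co}\partial h$, and $\partial h(\bar z)$ is a singleton exactly at points of strict differentiability [21, Theorem 9.18]. □

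The conclusion is the same if the horizontal multipliers in $K(\Delta)$ are restricted to singular subgradients, which are zero for Lipschitz $h$. Indeed, the smaller set still contains the limiting normal cone when $\Delta\supset\partial h(\bar z)$.

Proposition 1 of [6] gives conditions under which $\partial^0h$ is a convexificator. By (ii), no smaller convexificator can be used for both $h$ and $-h$ in all problems of our class. By (iii), the Michel-Penot subdifferential of a Lipschitz function is admissible only where it equals Clarke's.

Next let $H:\mathbb R^m\rightrightarrows\mathbb R^q$ have a closed epigraph containing $(\bar z,0)$, and consider constraints
$$\big(H(\Phi(x,y))-\Psi(x,y)\big)\cap(-\mathbb R^q_+)\ne\emptyset .$$
The support function approach uses multipliers $(k,-\nu)$ with $k\in\Theta(\nu)$. For active $\nu$, the set $\Theta(\nu)$ is a convexificator at $\bar z$ of $z\mapsto\inf_{c\in H(z)}\langle\nu,c\rangle$. Closedness of the graph of $\Theta$ is the part of the cl-property of [6] that involves only the point $\bar z$.

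**Corollary 2** *Let $\Theta:\mathbb R^q\rightrightarrows\mathbb R^m$ have a closed graph. The set $\{(k,-\nu):k\in\Theta(\nu)\}$ is admissible for $\operatorname{epi}H$ at $(\bar z,0)$ if and only if $\Theta(\nu)$ contains the limiting coderivative $D^*(H+\mathbb R^q_+)(\bar z,0)(\nu)$ for every $\nu$.*

*Proof* By definition, this coderivative is $\{k:(k,-\nu)\in N_{\operatorname{epi}H}(\bar z,0)\}$. Apply Theorem 2. □

Finally, let $h$ be locally Lipschitz on an arbitrary Banach space $X$. Ioffe's approximate subdifferential $\partial_Ah(\bar z)$ [11] consists of the $p\in X^*$ with the following property. For each finite-dimensional subspace $E$, there are $z_k\to\bar z$ and Fréchet subgradients $p_k$ at $0$ of the functions $E\ni v\mapsto h(z_k+v)$ such that $p_k\to p|_E$.

We keep $x$ and $y$ finite-dimensional and allow a constraint $h(\Phi(x,y))\le\varphi(x,y)$ with a $C^1$ mapping $\Phi$ into $X$. Admissibility is defined as before. In the hypotheses and in Definition 4, the normal cone to $\operatorname{epi}h$ at $(z,h(z))$ is now $\mathbb R_+(\partial_Ah(z)\times\{-1\})$.

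**Corollary 3** *A weak\* closed set $\Delta\subset X^*$ is admissible for $h$ at $\bar z$ if and only if $\Delta\supset\partial_Ah(\bar z)$.*

*Proof* Sufficiency follows from Theorem 1, applied to $\operatorname{epi}(h\circ\Phi)$, and the chain rule $\partial(h\circ\Phi)(z)\subset\nabla\Phi(z)^*\partial_Ah(\Phi(z))$ of [11,13]. This chain rule also transfers $(H_2)$ and $(H_3)$.

Conversely, let $p\in\partial_Ah(\bar z)\setminus\Delta$. Since $\Delta$ is weak\* closed, there is a finite-dimensional subspace $E$ such that $p|_E$ lies outside the closure $\Delta_E$ of $\{k|_E:k\in\Delta\}$. The vector $(p|_E,-1)$ then has positive distance from $K(\Delta_E)$. By the definition of $\partial_Ah$, this vector satisfies (1) for $\operatorname{epi}h$ and $\alpha=0$, with the increments $v$ restricted to $E\times\mathbb R$.

In Lemmas 1 and 2, let $\zeta$ take values in $X\times\mathbb R$ and let $v$ range over $E\times\mathbb R$. The proofs are unchanged, except that the multiplier $n$ enters through its restriction to $E\times\mathbb R$. If $n=\lambda(k,-1)$ has zero restriction, then $n=0$, so $(H_2)$ still holds. The third step in the proof of Theorem 2 now gives a problem in which the KKT conditions fail. □

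## 5 Conclusion

For regular, partially calm bilevel problems with bounded lower level solutions, the validity of the value function KKT conditions characterizes the limiting normal cone. It characterizes in the same way the limiting and symmetric subdifferentials of continuous functions, and the Clarke and Ioffe subdifferentials of Lipschitz functions. Convexificators that omit some limiting subgradients cannot replace them throughout this class.

Hölder stability of the follower permits an improvement, and the cones $N^\alpha$ measure it exactly for the two-sided value function estimate. For the KKT conditions with $\alpha>0$, we have proved that these cones are sufficient for all closed sets. We have proved their minimality only for semialgebraic sets and rational exponents.
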